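\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{Sharp quenched and annealed propagation of chaos\\ in randomly connected neuronal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ noisy neurons linked by a random graph with of order $d$ synapses per cell, $1\le d\le N$, whose weights and delays are correlated and depend on the positions of the cells. We assume that distinct pairs of cells are wired independently given the positions, that the synaptic input acts on the noisy variables, and that each interaction is bounded by a function of the weight with enough moments. On a finite time interval and for independent initial conditions, we estimate three relative entropies for the trajectories of $k$ neurons. The quenched law is, on average, within $O(k/d)$ of the mean-field law and within $O(k^2/(Nd))$ of the product of its own marginals. The annealed law is within $O(k/d^2+k^2/N^2)$ of the mean-field law. No translation invariance, continuity of the interaction or bound on the degrees is needed. A firing-rate model attains each of the three orders whenever it is at most one, so that the corresponding sizes of chaos, $d$, $\sqrt{Nd}$ and $\min(d^2,N)$, are optimal.
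\end{abstract}

\tableofcontents

\section*{Introduction}

A cortical neuron receives input from many cells, but from a small fraction of the network it belongs to. The existence of a synapse, its strength and its transmission delay are random, and all three depend on where the two cells lie. Mean-field theory replaces this architecture by independent neurons driven by an averaged input. Since recordings follow many cells at once, it matters how many neurons can be observed before the replacement becomes detectable. The answer should involve the network size $N$ and the number $d$ of synapses per cell. It should also depend on whether the wiring is fixed and known (the quenched law) or averaged over (the annealed law).

Qui\~ninao and Touboul~\cite{QT}, continuing~\cite{T12}, derived the mean-field equation for dense networks with correlated random weights and delays. They state a quenched convergence theorem for translation invariant networks. For general networks they state an annealed one, when the interaction ignores the postsynaptic state. Their proof uses the coupling method~\cite{Sz} and gives a mean square error $O(1/N)$ per neuron, hence a rate $N^{-1/2}$ for its law. Locally monotone coefficients and jumps were treated in~\cite{MSSZ}. For diffusions without delays, the limit is now known on diluted random graphs~\cite{DGL,BBW,Lu}, down to the condition $d\to\infty$~\cite{OR,CLP}. For bounded $d$ the McKean--Vlasov limit fails, although distant vertices still decorrelate~\cite{LRW}. A recent review is in~\cite{T26}.

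Sharp rates come from entropy methods. On the complete graph, Lacker~\cite{La} proved that the relative entropy of $k$ particles is $O(k^2/N^2)$. The work closest to ours is that of Lacker, Yeung and Zhou~\cite{LYZ}, who treat a fixed interaction matrix with bounded row sums. Their reference law is a product measure depending on the matrix, which is the McKean--Vlasov law when all row sums equal one. On a $d$-regular graph, their bound averaged over sets of $k$ vertices is
\[
C\Big(1+\frac kd\Big)\Big(\frac{k^2}{Nd}+\frac k{d^2}\Big).
\]
It gives asymptotic independence for $k\ll\min\{(Nd^2)^{1/3},d^{3/2}\}$. Shkolnikov and Yeung~\cite{SY} used these estimates to show that the empirical measure has mean-field Gaussian fluctuations when $d\gg\sqrt N$. In a randomly connected network, however, the row sums fluctuate, and they are not bounded when $d\ll\log N$. Moreover, a bound for a fixed matrix cannot capture the cancellations that come from averaging over the wiring.

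We determine the sharp orders for the networks of~\cite{QT} and for their diluted versions. We assume that the input acts on the noisy variables, and that distinct pairs are wired independently given the positions. The results hold on finite time intervals, for all $1\le d\le N$ and $k\le N$, with the quenched entropies averaged over the environment:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llccc}
\hline
law of $k$ neurons & compared with & entropy & small when & weight moments\\
\hline
quenched & mean-field law & $k/d$ & $k\ll d$ & $2$\\
quenched & product of marginals & $k^2/(Nd)$ & $k\ll\sqrt{Nd}$ & $18$\\
annealed & mean-field law & $k/d^2+k^2/N^2$ & $k\ll\min(d^2,N)$ & $3$\\
\hline
\end{tabular}
\end{center}
The first line has the order suggested by coupling, and we obtain it without translation invariance. The other two are the main contributions. The second shows that independence persists far beyond the range of the mean-field approximation, even at bounded mean degree. The third shows that averaging over the wiring squares the error for one neuron. For dense networks it replaces the rate $N^{-1/2}$ by $N^{-1}$, in total variation.

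We borrow the entropy hierarchy from~\cite{La} and its indexation by sets of vertices from~\cite{LYZ}. Describing the annealed dynamics through the posterior mean of the disorder is an idea from filtering, used for spin glasses by Arnese and Hu~\cite{AH}. We add two ingredients. One is an estimate of what the trajectories reveal about a single synapse. The other is a closed hierarchy for the mutual information between \emph{two} groups of neurons, which we bound by a sum over self-avoiding paths.

Section~\ref{sec:setting} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:appli} proves their optimality on a firing-rate model. The upper bounds are proved in Section~\ref{sec:proofs} and discussed in Section~\ref{sec:discussion}.

\section{Setting of the problem}\label{sec:setting}

Fix a horizon $T$, a maximal delay $\tau$, an integer $N\ge2$ and a real number $d\in[1,N]$. Put $p=d/N$ and $[N]=\{1,\dots,N\}$. Neuron $i$ has a position $r_i$ in a Polish space $\Gamma$, which may include a population label. The synapse from $j$ to $i$ has a weight $w_{ij}\in\R$, equal to zero if the synapse is absent, and a delay $\tau_{ij}\in[0,\tau]$. The states $X^i_t\in\R^\ell$ obey
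\begin{equation}\label{eq:net}
\begin{gathered}
dX^i_t=f(r_i,t,X^i_t)\,dt+g(r_i,t,X^i_t)\big(B^i_t\,dt+dW^i_t\big),\\
B^i_t=\frac1d\sum_{j\ne i}b\big(r_i,r_j,w_{ij},X^i_t,X^j_{t-\tau_{ij}}\big),
\end{gathered}
\end{equation}
where the $W^i$ are independent Brownian motions in $\R^m$ and $b$ takes values in $\R^m$. Positions, weights and delays form the \emph{environment} $\omega$. Given $\omega$, the initial histories $\zeta^i\in C([-\tau,0],\R^\ell)$ are independent, with laws $\nu_{r_i}$. All functions and kernels are measurable. We use the following assumptions.

\begin{itemize}
\item[(H0)] The positions are independent, with laws $\lambda_i$. Given the positions, the variables $\theta_e=(w_{ij},\tau_{ij},w_{ji},\tau_{ji})$ attached to the unordered pairs $e=\{i,j\}$ are independent, and $(w_{ij},\tau_{ij})$ has law $p\Lambda_{r_i,r_j}+(1-p)\delta_{(0,0)}$ for a probability kernel $\Lambda$.
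\item[(H1)] For each $r$, the functions $f$ and $g$ are locally bounded, locally Lipschitz in $x$ uniformly in $t$, and satisfy $x\cdot f(r,t,x)+\frac12|g(r,t,x)|^2\le c_r(1+|x|^2)$.
\item[(H2)] $|b(r,r',w,x,y)|\le K(w)$, where $K(0)=0$ and $1\le K(w)<\infty$ for $w\neq0$.
\item[(H3)$_q$] $\int K(w)^q\,\Lambda_{r,r'}(dw,ds)\le M$ for all $r,r'$, where $M\ge1$ and $q\ge2$.
\end{itemize}

The two synapses of a pair may be coupled in any way, so directed and undirected graphs are both covered. The law $\Lambda_{r,r'}$ may charge $w=0$, so the connection probability may depend on distance. The matrix $g$ may be degenerate: FitzHugh--Nagumo neurons with noise and input on the voltage alone are admissible. The interaction may be discontinuous, as for a Heaviside firing rate.

The scaling of~\cite{QT} is $d=N$. Populations of prescribed sizes $N_\gamma$ are obtained by fixing the label under $\lambda_i$ and including the factor $N/N_\gamma$ in $b$. Condition (H3)$_2$ is the moment condition of~\cite{QT}, taken uniformly in the positions. Our setting is narrower than theirs in two further respects. The input is multiplied by $g$, and independence is required between all pairs rather than within each row. Their distance-dependent firing-rate network, with nonzero noise, satisfies all our assumptions.

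It is convenient to describe neuron $i$ by
\[
Z^i=(r_i,\zeta^i,Y^i),\qquad Y^i_t=\int_0^tB^i_s\,ds+W^i_t .
\]
Under (H1), the equation $dX=f\,dt+g\,dY$ driven by a Brownian motion $Y$ has a unique strong solution $X=\Psi(r,\zeta,Y)$, with $\Psi$ measurable and non-anticipative. By Girsanov's theorem the same formula holds when $Y$ has a bounded drift. Hence $X^i=\Psi(Z^i)$, and $\Psi$ does not involve the synapses.

We write $\E$ for the expectation over $\omega$, $\EE_\omega$ for the expectation given $\omega$, and $\bE=\E\EE_\omega$. For $v\subset[N]$, the \emph{quenched law} $P^v_\omega$ is the law of $(Z^i)_{i\in v}$ up to time $T$ given $\omega$. The \emph{annealed law} is $P^v=\E P^v_\omega$. Relative entropy is denoted by $H(\cdot\,|\,\cdot)$. It decreases under measurable maps, so all our upper bounds also hold for the laws of $(r_i,X^i)_{i\in v}$. \emph{Constants $C$ depend only on $T$, $m$ and $M$}, and may change from line to line.

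\section{Main results}\label{sec:main}

\subsection{The mean-field equation}

For $z=(r,\zeta,y)$ and $z'=(r',\zeta',y')$, with trajectories $x=\Psi(z)$ and $x'=\Psi(z')$, define the averaged interaction
\[
\bar b_t(z,z')=\int b(r,r',w,x_t,x'_{t-s})\,\Lambda_{r,r'}(dw,ds),\qquad |\bar b_t|\le M .
\]
Let $\lambda=\frac1N\sum_i\lambda_i$. A solution of the mean-field equation is a kernel $(\mu_r)_{r\in\Gamma}$, where $\mu_r$ is the law of $\bar Z=(r,\zeta,\bar Y)$ with $\zeta\sim\nu_r$ and
\begin{equation}\label{eq:mf}
d\bar Y_t=\bar B_t(\bar Z)\,dt+dW_t,\qquad 
\bar B_t(z)=\iint\bar b_t(z,z')\,\mu_{r'}(dz')\,\lambda(dr').
\end{equation}
Thus $\bar X=\Psi(\bar Z)$ solves $d\bar X=f\,dt+g\,(\bar B\,dt+dW)$, a McKean--Vlasov equation with distributed delays that does not involve $d$. For translation invariant populations it is the equation of~\cite{QT}. In general the solution depends on the position.

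\begin{prop}\label{prop:wp}
Assume (H0)--(H2) and (H3)$_2$. For every environment, \eqref{eq:net} has a weak solution, unique in law. Equation~\eqref{eq:mf} has a unique solution.
\end{prop}

The quenched and annealed mean-field laws of a group $v$ are
\[
\mu^v_\omega=\bigotimes_{i\in v}\mu_{r_i},\qquad 
\mu^v=\bigotimes_{i\in v}\mu^i,\quad\text{where }\mu^i=\int\mu_r\,\lambda_i(dr).
\]

\subsection{Quenched convergence and propagation of chaos}

\begin{theo}[Quenched convergence]\label{th:quenched}
Assume (H0)--(H2) and (H3)$_2$. For every set $v$ of $k$ neurons,
\begin{equation}\label{eq:Q1}
\E\,H(P^v_\omega\,|\,\mu^v_\omega)\le C\,\frac kd .
\end{equation}
If moreover $K\le M$ and $d\ge\log N$, then with probability at least $1-CN^{-2}$,
\begin{equation}\label{eq:Q1as}
H(P^v_\omega\,|\,\mu^v_\omega)\le C\,\frac{|v|\log N}{d}\qquad\text{for all }v\subset[N].
\end{equation}
\end{theo}

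Suppose that $K\le M$ and $d/\log N\to\infty$. By Pinsker's inequality and the Borel--Cantelli lemma, for almost every environment the total variation distance between $P^v_\omega$ and $\mu^v_\omega$ then tends to zero, uniformly over groups of a fixed size.

The error in~\eqref{eq:Q1} includes the bias that each neuron inherits from its own synapses. The next theorem measures only the dependence between neurons.

\begin{theo}[Quenched propagation of chaos at every connectivity level]\label{th:indep}
Assume (H0)--(H2) and (H3)$_{18}$. For disjoint $u,v\subset[N]$,
\begin{equation}\label{eq:MI}
\E\,H(P^{u\cup v}_\omega\,|\,P^u_\omega\otimes P^v_\omega)\le C\,\frac{|u|\,|v|}{Nd}.
\end{equation}
Consequently, for every set $v$ of $k$ neurons,
\begin{equation}\label{eq:Q2}
\E\,H\Big(P^v_\omega\,\Big|\,\bigotimes_{i\in v}P^i_\omega\Big)\le C\,\frac{k(k-1)}{Nd}.
\end{equation}
\end{theo}

\subsection{Annealed convergence and propagation of chaos}

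Let $P_{\rm av}$ be the annealed law of the fully connected network in which $B^i_t$ is replaced by
\[
A^i_t=\frac1N\sum_{j\ne i}\bar b_t(Z^i,Z^j).
\]

\begin{theo}[Annealed convergence]\label{th:annealed}
Assume (H0)--(H2) and (H3)$_3$. For every set $v$ of $k$ neurons,
\begin{equation}\label{eq:A}
H(P^v\,|\,\mu^v)\le C\Big(\frac k{d^2}+\frac{k^2}{N^2}\Big).
\end{equation}
For the whole network,
\begin{equation}\label{eq:Aav}
H(P^{[N]}\,|\,P_{\rm av})\le C\,\frac N{d^2}.
\end{equation}
If only (H3)$_q$ holds, with $2\le q<3$, both bounds hold with $d^{q-1}$ in place of $d^2$.
\end{theo}

By~\eqref{eq:Aav}, when $d\gg\sqrt N$ no test based on the positions and trajectories of all $N$ neurons can asymptotically distinguish the diluted network from the fully connected one.

\section{Application: optimal sizes of chaos in a firing-rate model}\label{sec:appli}

Let $\Gamma$ be a single point, $\ell=m=1$, $\tau=1\le T$, and
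\[
f(x)=-x,\qquad g=1,\qquad b(w,x,y)=wS(y),\qquad \Lambda=\tfrac12\delta_{(1,1)}+\tfrac12\delta_{(0,1)} .
\]
Here $S$ is any function with $|S|\le1$, $S(0)=0$ and $S(1)=1$; it may be smooth. All ordered pairs are wired independently, so the $w_{ij}$ are independent Bernoulli variables of parameter $p/2$. We set $w_{ii}=0$. The history of neuron $i$ is a constant $\sigma_i$, uniform on $\{0,1\}$. All our assumptions hold with $M=1$. Moreover $Z^i$ and $X^i$ determine each other, so the lower bounds below concern the trajectories themselves.

Let $\hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\hel^2(P,Q)\le H(P|Q)$ and $\hel^2(P,Q)\le\|P-Q\|_1$.

\begin{prop}\label{prop:lower}
In this model there is an absolute constant $c>0$ such that, for all $N\ge2$, all $d\in[1,N]$ and all sets $v$ of $k$ neurons,
\begin{align*}
\E\,\hel^2(P^v_\omega,\mu^v_\omega)&\ge c\Big(1\wedge\frac kd\Big), &
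\E\,\hel^2\Big(P^v_\omega,\bigotimes_{i\in v}P^i_\omega\Big)&\ge c\Big(1\wedge\frac{k(k-1)}{Nd}\Big),\\
\hel^2(P^v,\mu^v)&\ge c\Big(1\wedge\Big(\frac k{d^2}+\frac{k^2}{N^2}\Big)\Big), &
\hel^2(P^{[N]},P_{\rm av})&\ge c\Big(1\wedge\frac N{d^2}\Big).
\end{align*}
Hence in each of \eqref{eq:Q1}, \eqref{eq:Q2}, \eqref{eq:A} and \eqref{eq:Aav}, the (mean) total variation distance tends to zero if and only if the right-hand side does.
\end{prop}

\begin{proof}
In this proof $C$ is an absolute constant. Suppose that a statistic $\Theta$ has means differing by $\Delta$ under $P$ and $Q$, and variances with sum at most $V$. Centre $\Theta$ at the midpoint of its two means. The Cauchy--Schwarz inequality gives $\Delta^2\le2\hel^2\int\Theta^2d(P+Q)$, so
\begin{equation}\label{eq:test}
\hel^2(P,Q)\ge\frac{\Delta^2}{2V+\Delta^2}.
\end{equation}
For the quenched bounds we apply this to the joint laws of the environment and the trajectories. Their squared Hellinger distance is the average of the quenched ones.

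Let $s_i=2\sigma_i-1$, $G_i=W^i_1$ and $\delta_i=\frac1{2d}\sum_jw_{ij}-\frac14$. Up to time $1$ the inputs only involve the histories, so in the network
\[
y_i:=Y^i_1-\frac14=\delta_i+\frac1{2d}\sum_jw_{ij}s_j+G_i .
\]
Under the mean-field law $\bar B=1/4$ on $[0,1]$, and the $y_i$ are independent standard Gaussian variables, independent of the $s_i$. Binomial moments give
\[
\frac1{32d}\le\E\delta_i^2\le\frac Cd,\qquad \E\delta_i^4\le\frac C{d^2},\qquad |\E[\delta_iw_{ij}]|+\E[\delta_i^2w_{ij}]\le\frac{Cp}d .
\]
For the last bound, note that $\E\delta_i=-1/(4N)$ and that forcing $w_{ij}=1$ moves $\delta_i$ by at most $1/(2d)$.

\emph{First bound.} Take $\Theta=\sum_{i\in v}\delta_iy_i$. Under the mean-field law it is centred, with variance at most $Ck/d$. In the network,
\[
\Theta=\sum_{i\in v}\delta_i^2+\frac1{2d}\sum_js_j\sum_{i\in v}\delta_iw_{ij}+\sum_{i\in v}\delta_iG_i .
\]
The rows of $(w_{ij})$ are independent, so the three variances are at most $Ck/d^2$, $CNd^{-2}(kp/d+k^2p^2/d^2)$ and $Ck/d$. Thus $\Delta\ge k/(32d)$ and $V\le Ck/d$.

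\emph{Second bound.} Let $k\ge2$ and $\Theta=\sum_{i,j\in v}w_{ij}s_j(y_i-\delta_i)$. Under $\bigotimes_iP^i_\omega$ the $2k$ variables $s_j$ and $y_i-\delta_i$ are independent and centred. So $\Theta$ is centred, with variance
\[
\E\sum_{i,j\in v}w_{ij}\Big(1+\frac1{4d^2}\sum_lw_{il}\Big)\le Ck^2p .
\]
In the network, with $c_{jl}=\sum_{i\in v}w_{ij}w_{il}$,
\[
\Theta=\frac1{2d}\sum_{i,j\in v}w_{ij}+\frac1{2d}\sum_{j\in v}\sum_{l\ne j}c_{jl}s_js_l+\sum_{i,j\in v}w_{ij}s_jG_i .
\]
The first and last terms have variance at most $k^2p$. Since $\E c_{jl}^2\le kp^2+k^2p^4$, the middle one has variance at most $C(k^2/N+k^3p^2/N)\le Ck^2p$. Thus $\Delta=k(k-1)/(4N)$ and $V\le Ck^2d/N$.

\emph{Annealed bounds.} Given $\sigma=(\sigma_j)_{j\le N}$, the $y_i$ are independent, with bounded fourth moments. With $x_i=\frac1N\sum_{j\ne i}\sigma_j$,
\begin{equation}\label{eq:condmom}
\bE[y_i|\sigma]=\frac{x_i}2-\frac14,\qquad 
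\bE[y_i^2|\sigma]=1+\Big(1-\frac p2\Big)\frac{x_i}{2d}+\Big(\frac{x_i}2-\frac14\Big)^2 .
\end{equation}
Also $x_i\in[0,1]$, $\bE x_i\ge\frac14$ and $\|x_i-\frac12\|_4\le CN^{-1/2}$. For $\Theta=\sum_{i\in v}y_i^2$, comparison with $\mu^v$ gives $\Delta\ge k/(16d)$ and $V\le C(k+k^2/N)\le Ck$. This yields the term $k/d^2$. Under $P_{\rm av}$ the same description holds without the term in $x_i/(2d)$, and $k=N$ gives the fourth bound.

Finally let $k\ge2$ and $\Theta=(\sum_{j\in v}s_j)(\sum_{i\in v}y_i)$. Then $\Delta=k(k-1)/(4N)$. By conditional independence and~\eqref{eq:condmom}, both factors have $L^4$ norm at most $C\sqrt k$ under either law, so $V\le Ck^2$. This yields the term $k^2/N^2$. For $k=1$ that term is at most $k/d^2$.

The last assertion of the proposition follows from these bounds, the theorems and Pinsker's inequality.
\end{proof}

\begin{remark}
Some link between the input and the noise is necessary. Replace the dynamics above by $dX^i_t=B^i_t\,dt$, and let $d$ be an odd integer. Then $X^i_1-X^i_0$ is a multiple of $1/d$ in the network and equals $1/4$ in the limit. The two laws are mutually singular, however large $d$ is.
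\end{remark}

\section{Proofs}\label{sec:proofs}

Let $\F^v_t$ be generated by $r_i$, $\zeta^i$ and $(Y^i_s)_{s\le t}$ for $i\in v$, and let $\F_t=\F^{[N]}_t$. We write $H_t$ for the entropy of laws restricted to times up to $t$, and $v+j$ for $v\cup\{j\}$. We often omit the time, and write $B^i=\frac1d\sum_{j\neq i}b_{ij}$.

For $e=\{i,j\}$, put $K_e=K_{ij}=\max(K(w_{ij}),K(w_{ji}))$, and set $K_{ii}=0$. Let $\pi_e$ be the law of $\theta_e$ given the positions. Since $K_e\in\{0\}\cup[1,\infty)$, assumption (H3)$_q$ gives
\begin{equation}\label{eq:mom}
\int K_e^s\,d\pi_e\le2Mp\qquad(0<s\le q).
\end{equation}

\subsection{Classical tools and well-posedness}

We use four standard facts.

\medskip\noindent\textbf{(E) Entropy formula} (\cite[Chapter 7]{LS}; see also~\cite{La}). On a filtered space, let $W$ be a Brownian motion and $\xi$ a variable known at time $0$. Let $Y=\int_0^\cdot\alpha_s\,ds+W$, with $\alpha$ progressive and $\EE\int_0^T|\alpha_s|^2ds<\infty$. Put $\hat\alpha_t=\EE[\alpha_t\,|\,\xi,(Y_s)_{s\le t}]$. In the filtration of $(\xi,Y)$, the process $Y$ is a Brownian motion with drift $\hat\alpha$. Let $P$ be the law of $(\xi,Y)$. Let $Q$ be the law under which $\xi$ has the same distribution and $Y$ is a Brownian motion with a bounded non-anticipative drift $\beta$. Then
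\[
H_t(P|Q)=\frac12\int_0^t\EE|\hat\alpha_s-\beta_s(\xi,Y)|^2ds .
\]
This applies to quenched laws, since $B^i$ is bounded given $\omega$. It applies to annealed laws, since $\bE|B^i_t|^2\le C$ by (H0) and~\eqref{eq:mom}.

\medskip\noindent\textbf{(P) Pinsker's inequality.} If $|\psi|\le c$, then $|\int\psi\,d(P-Q)|^2\le2c^2H(P|Q)$.

\medskip\noindent\textbf{(C) Concentration.} Let $(\xi_0,\dots,\xi_n)$ have law $P$, and let $Q=\bigotimes_{j=0}^nQ_j$. If $\psi_j$ takes values in $\R^m$ and $|\psi_j|\le c_j$, then
\[
\EE\Big|\sum_{j=1}^n\Big(\psi_j(\xi_0,\xi_j)-\int\psi_j(\xi_0,\cdot)\,dQ_j\Big)\Big|^2\le4m\big(1+H(P|Q)\big)\sum_{j=1}^nc_j^2 .
\]
Indeed, let $R$ be a coordinate of the sum and $\varphi=R^2/(4\sum c_j^2)$. Hoeffding's lemma, applied given $\xi_0$, yields $\int e^\varphi dQ\le\sqrt2$. Then use $\int\varphi\,dP\le H(P|Q)+\log\int e^\varphi dQ$.

\medskip\noindent\textbf{(G) Comparison.} Let $\mathcal A$ be a finite matrix with nonnegative off-diagonal entries. Suppose that absolutely continuous vectors $x,y$ satisfy $x'\le s+\mathcal Ax$, $y'\ge s+\mathcal Ay$ and $x(0)=y(0)$. Then $x\le y$, because $e^{t\mathcal A}$ has nonnegative entries.

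\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Given $\omega$, the $B^i$ are bounded non-anticipative functions of $(Z^j)_{j\le N}$. Girsanov's theorem gives existence and uniqueness in law.

For~\eqref{eq:mf}, consider the kernels $\mu$ such that each $\mu_r$ is absolutely continuous with respect to the law without input. Let $\Phi(\mu)_r$ be the law with the drift $\bar B$ computed from $\mu$. Let $D_t(\mu,\mu')$ be the supremum over $r$ of the $L^1$ distance between $\mu_r$ and $\mu'_r$ up to time $t$. The two drifts differ by at most $MD_t(\mu,\mu')$ at time $t$. By (E) and (P),
\[
D_t(\Phi\mu,\Phi\mu')^2\le M^2\int_0^tD_s(\mu,\mu')^2ds .
\]
So an iterate of $\Phi$ is a contraction for the complete metric $D_T$.
\end{proof}

\subsection{What the trajectories reveal about one synapse}

In this subsection (H3)$_q$ holds with $q\in[2,3]$, and $\varepsilon=d^{1-q}$. Fix $t\le T$ and $i\ne j$, and let $e=\{i,j\}$. Let $\mathcal S$ be the set of values of $\theta_e$ for which $K_e\le2\sqrt M\,d$. By~\eqref{eq:mom},
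\begin{equation}\label{eq:tail}
\pi_e(\mathcal S^c)\le\frac1{2d^2},\qquad \int_{\mathcal S^c}K_e\,d\pi_e\le\frac{Cp}d,\qquad \int_{\mathcal S^c}K_e^2\,d\pi_e\le Cp\,d^{2-q}.
\end{equation}
Let $b_\theta$ be the value of $b_{ij}$ computed on the given $Z^i,Z^j$ with $\theta_e$ replaced by $\theta$. Define
\[
\beta_{ij}=\int_{\mathcal S}b_\theta\,\pi_e(d\theta),\qquad \eta_{ij}=b_{ij}\mathbf 1_{\{\theta_e\in\mathcal S\}}-\beta_{ij}.
\]
Note that $|\beta_{ij}|\le2Mp$. Let $\omega^e$ be the environment with $\theta_e$ left out.

\begin{lem}\label{lem:cavity}
Almost surely, $\ \bE\Big[\,\big|\bE[\eta_{ij}\,|\,\omega^e,\F_t]\big|^2\,\Big|\,\omega^e\Big]\le Cp^2/d^2$.
\end{lem}

\begin{proof}
Fix $\omega^e$. Let $P^0$ be the law of the network with $\theta_e=0$. Expectations $\EE^0$ and norms refer to $P^0$. Let $L_\theta$ be the density on $\F_t$, with respect to $P^0$, of the network with $\theta_e=\theta$, chosen jointly measurable. Only the drifts of $Y^i$ and $Y^j$ change. So $L_\theta$ is a stochastic exponential whose integrand has squared norm at most $2K_e^2/d^2$, which is at most $8M$ on $\mathcal S$. The usual moment bounds for such exponentials and the Burkholder--Davis--Gundy inequality give, for $\theta\in\mathcal S$,
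\begin{equation}\label{eq:L}
\|L_\theta-1\|_4\le\frac{CK_e}d,\qquad \|L_\theta^{-1}\|_2\le C,\qquad \EE^0L_\theta^{-1}\le e^{2TK_e^2/d^2}\le1+\frac{CK_e^2}{d^2}.
\end{equation}
Given $\omega^e$, the trajectories have density $D=\int L_\theta\,\pi_e(d\theta)$, and $\EE^0D=1$. By Bayes' formula,
\[
\bE[\eta_{ij}\,|\,\omega^e,\F_t]=\frac{U-\beta_{ij}(D-1)}D,\qquad U=\int_{\mathcal S}b_\theta(L_\theta-1)\,\pi_e(d\theta).
\]
The quantity to be estimated is therefore
\[
\EE^0\frac{|U-\beta_{ij}(D-1)|^2}D\le2\|U\|_4^2\,\|D^{-1}\|_2+8M^2p^2\big(\EE^0D^{-1}-1\big),
\]
where we used $(D-1)^2/D=D-2+D^{-1}$. Minkowski's inequality and~\eqref{eq:L} give
\[
\|U\|_4\le\frac Cd\int K_e^2\,d\pi_e\le \frac{Cp}d .
\]
By the Cauchy--Schwarz inequality, $D^{-1}\le\pi_e(\mathcal S)^{-2}\int_{\mathcal S}L_\theta^{-1}\pi_e(d\theta)$. With~\eqref{eq:tail} and~\eqref{eq:L}, this gives $\|D^{-1}\|_2\le C$ and $\EE^0D^{-1}\le1+C/d^2$.
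\end{proof}

\begin{lem}\label{lem:input}
For all $i$ and $t\le T$,
\begin{align}
\bE\big|\bE[B^i_t|\F_t]-A^i_t\big|^2&\le C\varepsilon,\label{eq:in1}\\
\bE|B^i_t-A^i_t|^2&\le C/d,\label{eq:in2}\\
\bE|A^i_t-\bar B_t(Z^i)|^2&\le C(\varepsilon+1/N).\label{eq:in3}
\end{align}
\end{lem}

\begin{proof}
Since $\int b_\theta\,\pi_e(d\theta)=p\,\bar b_t(Z^i,Z^j)$, we have
\[
B^i-A^i=\frac1d\sum_{j\ne i}\eta_{ij}+R^i,\qquad 
|R^i|\le\frac1d\sum_{e\ni i}\Big(K_e\mathbf 1_{\{\theta_e\notin\mathcal S\}}+\int_{\mathcal S^c}K_e\,d\pi_e\Big).
\]
The terms of the last sum are independent given the positions. By~\eqref{eq:tail},
\[
\bE|R^i|^2\le C(d^{1-q}+d^{-2})\le C\varepsilon\le C/d .
\]
By Lemma~\ref{lem:cavity} and Jensen's inequality, $\bE[\eta_{ij}|\F_t]$ has $L^2$ norm at most $Cp/d$. Hence $\frac1d\sum_j\bE[\eta_{ij}|\F_t]$ has norm at most $CNp/d^2=C/d$. This proves~\eqref{eq:in1}.

Next, $\bE|\eta_{ij}|^2\le Cp$. Let $l\notin e=\{i,j\}$. The variable $\eta_{il}$ is measurable with respect to $(\omega^e,\F_t)$. It is bounded by $K_{il}+2Mp$, a function of $\omega^e$. Lemma~\ref{lem:cavity} gives
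\[
|\bE[\eta_{ij}\cdot\eta_{il}]|\le\bE\Big[(K_{il}+2Mp)\,\big|\bE[\eta_{ij}|\omega^e,\F_t]\big|\Big]\le \frac{Cp^2}d .
\]
So $\bE|\frac1d\sum_j\eta_{ij}|^2\le Cd^{-2}(Np+N^2p^2/d)\le C/d$, which proves~\eqref{eq:in2}.

Finally, let $\phi_{ij}=\bar b_t(Z^i,Z^j)-\int\bar b_t(Z^i,\cdot)\,d\mu^j$. By the definition of $\lambda$,
\begin{equation}\label{eq:phi}
\Big|A^i-\bar B_t(Z^i)-\frac1N\sum_{j\ne i}\phi_{ij}\Big|\le\frac MN .
\end{equation}
Put $\mathcal H(t)=H_t(P^{[N]}|\mu^{[N]})$. By (C), $\bE|A^i-\bar B_t(Z^i)|^2\le C(1+\mathcal H(t))/N$. By (E) and~\eqref{eq:in1}, it follows that $\mathcal H'\le CN\varepsilon+C(1+\mathcal H)$. Gronwall's lemma gives $\mathcal H(T)\le C(1+N\varepsilon)$, and~\eqref{eq:in3} follows.
\end{proof}

\subsection{Quenched convergence}

\begin{proof}[Proof of Theorem~\ref{th:quenched}]
Let $a_i(t)=\frac12\int_0^t\EE_\omega|B^i_s-\bar B_s(Z^i)|^2ds$. By (E) and Jensen's inequality,
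\begin{equation}\label{eq:subadd}
H_t(P^v_\omega|\mu^v_\omega)\le\sum_{i\in v}a_i(t).
\end{equation}
Lemma~\ref{lem:input} with $q=2$ gives $\E a_i(T)\le C/d$, which proves~\eqref{eq:Q1}.

Now let $K\le M$ and $d\ge\log N$. Regard $b_{ij}$ as a function of $(Z^i,Z^j)$. For $z$ with position $r_i$, put
\[
\tilde B^i_t(z)=\frac1d\sum_{j\ne i}\int b_{ij}(z,z')\,\mu_{r_j}(dz'),\qquad \Delta^i_t(z)=\tilde B^i_t(z)-\bar B_t(z).
\]
Fix $r_i$, $z$ and $t$. The terms of $\tilde B^i_t(z)$ are independent and bounded by $M/d$. Their variances sum to at most $M^2/d$, and their means sum to $\bar B_t(z)$ up to an error $M/N$. By Bernstein's inequality, $|\Delta^i_t(z)|^2\le C_0\log N/d$ outside an event of probability $CN^{-6}$. Since always $|\Delta^i_t|\le2MN$, Fubini's theorem gives
\[
\E\int_0^T\!\!\int\Big(|\Delta^i_t|^2-\frac{C_0\log N}d\Big)_+d\mu_{r_i}\,dt\le CN^{-4}.
\]
Apply Markov's inequality at level $1/N$, and the Chernoff bound to the degrees. With probability at least $1-CN^{-2}$, every $i$ satisfies
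\[
\int_0^T\!\!\int|\Delta^i_t|^2d\mu_{r_i}\,dt\le\frac{C\log N}d,\qquad \#\{j:w_{ij}\ne0\}\le Cd .
\]

Fix such an environment, so that $|\Delta^i_t|\le C$, and let $a=\max_ia_i$. Apply (C) to $i$ and its presynaptic neurons, and bound their entropy by~\eqref{eq:subadd}. This gives
\[
\EE_\omega|B^i_t-\tilde B^i_t(Z^i)|^2\le\frac Cd\big(1+d\,a(t)\big).
\]
The inequality $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$, with $\hel^2\le H$ and~\eqref{eq:subadd}, gives
\[
\EE_\omega|\Delta^i_t(Z^i)|^2\le2\int|\Delta^i_t|^2d\mu_{r_i}+Ca(t).
\]
Hence $a(t)\le C\log N/d+C\int_0^ta(s)\,ds$. Gronwall's lemma and~\eqref{eq:subadd} prove~\eqref{eq:Q1as}.
\end{proof}

\subsection{Quenched propagation of chaos}

\begin{proof}[Proof of Theorem~\ref{th:indep}]
In the first three steps the environment is fixed and arbitrary. Write $i\sim j$ if $K_{ij}>0$, and put
\[
\rho_i=1+\frac1d\sum_jK_{ij}^2,\qquad\text{so that }|B^i|\le\rho_i .
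\]
A \emph{path} $\gamma$ is a sequence of \emph{distinct} vertices, consecutive ones being adjacent. Let $|\gamma|\ge0$ be its number of edges, and let $\rho(\gamma)$ be the product of $\rho_x$ over its vertices.

\medskip\emph{Step 1: fluctuations of partial inputs.} Define
\[
h_i(t)=\frac12\int_0^t\EE_\omega\big|B^i_s-\EE_\omega[B^i_s|\F^i_s]\big|^2ds\le T\rho_i^2,\qquad 
\kappa_i(t)=1+h_i(t)+\sum_{j\sim i}h_j(t).
\]
By (E) and Jensen's inequality, $H_t(P^v_\omega|\bigotimes_{j\in v}P^j_\omega)\le\sum_{j\in v}h_j(t)$ for every $v$. For $i\notin v$, let $B^{i,v}=\frac1d\sum_{j\in v}b_{ij}$. Apply (C) to $i$ and its neighbours, with the product of their marginals as reference law. Since conditional expectation is the best approximation in $L^2$,
\begin{equation}\label{eq:partial}
\EE_\omega\big|B^{i,v}_t-\EE_\omega[B^{i,v}_t|\F^i_t]\big|^2\le\frac{4m\,\kappa_i(t)}{d^2}\sum_{j\in v}K_{ij}^2 .
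\end{equation}
Taking $v=[N]\setminus\{i\}$ gives $h_i(t)\le\frac{2m\rho_i}d\int_0^t\kappa_i(s)\,ds$.

Let $\gamma$ be a path ending at $x$. Use the last bound for the neighbours of $x$ outside $\gamma$, and $h_y\le T\rho_y^2$ on $\gamma$:
\[
\kappa_x(t)\le1+T\sum_{y\in\gamma}\rho_y^2+\sum_{j\sim x,\ j\notin\gamma}\frac{2m\rho_j}d\int_0^t\kappa_j(s)\,ds .
\]
Start from the path $(i)$ and iterate, each time extending $\gamma$ by $j$. The iteration stops after at most $N$ steps. Since $1+T\sum_{y\in\gamma}\rho_y^2\le(1+T)2^{|\gamma|}\rho(\gamma)^2$, we obtain
\begin{equation}\label{eq:kappa}
\kappa_i:=\kappa_i(T)\le\sum_{\gamma\text{ starting at }i}\frac{C^{|\gamma|+1}}{d^{|\gamma|}\,|\gamma|!}\,\rho(\gamma)^3 .
\end{equation}

\medskip\emph{Step 2: a hierarchy for two groups.} For disjoint nonempty $u,v$, let $I_t(u,v)=H_t(P^{u\cup v}_\omega|P^u_\omega\otimes P^v_\omega)$. Then $I_0=0$. By (E),
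\[
\frac{d}{dt}I_t(u,v)=\frac12\sum_{i\in u}\EE_\omega\big|\EE_\omega[B^i|\F^{u\cup v}_t]-\EE_\omega[B^i|\F^u_t]\big|^2+(u\leftrightarrow v),
\]
where $(u\leftrightarrow v)$ is the preceding term with the two groups exchanged. Fix $i\in u$, and split $B^i$ according to the presynaptic neuron $j$.

The terms with $j\in u$ cancel. The terms with $j\in v$ contribute $B^{i,v}-\EE_\omega[B^{i,v}|\F^u_t]$. As $\F^i_t\subset\F^u_t$, its mean square is bounded by~\eqref{eq:partial}. For $j\notin u\cup v$, apply (P) to the conditional laws of $Z^j$, up to time $t$, given $\F^{u\cup v}_t$ and given $\F^u_t$. By the chain rule for mutual information,
\[
\EE_\omega\big|\EE_\omega[b_{ij}|\F^{u\cup v}_t]-\EE_\omega[b_{ij}|\F^u_t]\big|^2\le2K_{ij}^2\big(I_t(u+j,v)-I_t(u,v)\big).
\]
We sum over these $j$ by the Minkowski and Cauchy--Schwarz inequalities, using $\sum_jK_{ij}^2\le d\rho_i$. With $S_{ij}=4m(\kappa_i+\kappa_j)K_{ij}^2/d^2$, the result is
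\begin{equation}\label{eq:hier2}
\frac d{dt}I_t(u,v)\le\sum_{i\in u,\,j\in v}S_{ij}+\mathcal AI_t(u,v),
\end{equation}
where
\begin{multline*}
\mathcal AF(u,v)=\sum_{i\in u}\frac{2\rho_i}d\sum_{j\sim i,\ j\notin u\cup v}\big(F(u+j,v)-F(u,v)\big)\\
+\sum_{i\in v}\frac{2\rho_i}d\sum_{j\sim i,\ j\notin u\cup v}\big(F(u,v+j)-F(u,v)\big).
\end{multline*}

\medskip\emph{Step 3: a supersolution.} Let $\Pi(u,v)$ be the set of paths that start in $u$, end in $v$ and have no other vertex in $u\cup v$. Let $J(\gamma)=\rho(\gamma)\sum_{e\in\gamma}S_e$, the sum being over the edges of $\gamma$. Put
\[
F_t(u,v)=\sum_{\gamma\in\Pi(u,v)}\frac{t^{|\gamma|}}{|\gamma|!}\Big(\frac4d\Big)^{|\gamma|-1}J(\gamma).
\]
The paths of length one contribute at least $\sum_{i\in u,j\in v}S_{ij}$ to $\frac d{dt}F_t(u,v)$. Denote the contribution of the longer paths by
\[
\Sigma=\sum_{\gamma\in\Pi(u,v),\ |\gamma|\ge2}\frac{t^{|\gamma|-1}}{(|\gamma|-1)!}\Big(\frac4d\Big)^{|\gamma|-1}J(\gamma).
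\]
A path of $\Pi(u+j,v)$ that starts in $u$ also belongs to $\Pi(u,v)$. So $F_t(u+j,v)-F_t(u,v)$ is at most the contribution of the paths $\gamma\in\Pi(u+j,v)$ that start at $j$. Put a vertex $i\in u$ with $i\sim j$ in front of such a path. This gives $\gamma'\in\Pi(u,v)$ with $|\gamma'|=|\gamma|+1\ge2$ and $J(\gamma')\ge\rho_iJ(\gamma)$. The map $(i,\gamma)\mapsto\gamma'$ is injective. Hence the first sum in $\mathcal AF_t(u,v)$ is at most $\Sigma/2$. By symmetry, so is the second.

Thus $F$ satisfies the reverse of inequality~\eqref{eq:hier2}, and $F_0=0$. By (G),
\begin{equation}\label{eq:pathbound}
I_T(u,v)\le F_T(u,v).
\end{equation}

\medskip\emph{Step 4: averaging over the environment.} Let $\mathcal D$ be a set of pairs and $V$ the set of their endpoints. We claim that
\begin{equation}\label{eq:forest}
\E\Big[\prod_{e\in\mathcal D}K_e^2\prod_{x\in V}\rho_x^4\Big]\le(Cp)^{|\mathcal D|}.
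\end{equation}
Condition on the positions. Define $\rho_x^-$ and $\rho_x^+$ like $\rho_x$, keeping only the pairs $\{x,y\}\notin\mathcal D$ with $y<x$ and $y>x$ respectively. Then
\[
\rho_x\le\rho_x^-\rho_x^+\prod_{e\in\mathcal D,\ e\ni x}(1+K_e^2).
\]
The pairs of $\mathcal D$ are independent of each other and of all the $\rho_x^\pm$. Each contributes a factor $\int K_e^2(1+K_e^2)^8d\pi_e\le Cp$, by~\eqref{eq:mom} with $q=18$. The $\rho_x^-$ involve disjoint sets of pairs and are therefore independent, and the same is true of the $\rho_x^+$. Their eighth moments are bounded. Indeed, in the expansion of $(\rho_x^\pm-1)^8$, the terms with $n\le8$ distinct indices have total mean at most $Cd^{-8}(2MNp)^n\le C$. By the Cauchy--Schwarz inequality, $\prod_{x\in V}(\rho_x^-\rho_x^+)^4$ has mean at most $C^{|V|}$. As $|V|\le2|\mathcal D|$, this proves~\eqref{eq:forest}.

Now let $\gamma$ be a path of length $n\ge1$ in the complete graph. Set $J(\gamma)=0$ if one of its edges is absent. Since $K_e\ge1$ on the edges that are present,
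\[
J(\gamma)\le\frac{8m}{d^2}\,\rho(\gamma)\prod_{e\in\gamma}K_e^2\ \sum_{x\in\gamma}\kappa_x .
\]
Insert~\eqref{eq:kappa}, which introduces a second path $\gamma'$, and apply~\eqref{eq:forest} to the edges of $\gamma\cup\gamma'$. Let $|\gamma'\setminus\gamma|$ count the edges of $\gamma'$ that are not in $\gamma$. Summing over the paths $\gamma'$ of the complete graph,
\[
\E J(\gamma)\le\frac{(Cp)^n}{d^2}\sum_{x\in\gamma}\ \sum_{n'\ge0}\frac{C^{n'}}{d^{n'}n'!}\sum_{\substack{\gamma'\text{ starting at }x\\|\gamma'|=n'}}p^{|\gamma'\setminus\gamma|}.
\]
At each step $\gamma'$ follows either one of at most two edges of $\gamma$, or one of at most $N$ other edges. So the innermost sum is at most $(2+Np)^{n'}\le(3d)^{n'}$, and $\E J(\gamma)\le(Cp)^n/d^2$.

There are at most $|u||v|N^{n-1}$ paths of length $n$ from $u$ to $v$. By~\eqref{eq:pathbound},
\[
\E I_T(u,v)\le|u||v|\sum_{n\ge1}\frac{T^n}{n!}\Big(\frac{4N}d\Big)^{n-1}\frac{(Cp)^n}{d^2}\le C|u||v|\frac p{d^2}=C\frac{|u||v|}{Nd}.
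\]
This is~\eqref{eq:MI}. For $v=\{i_1,\dots,i_k\}$, the entropy in~\eqref{eq:Q2} equals $\sum_{l=2}^kI_T(\{i_1,\dots,i_{l-1}\},\{i_l\})$ by the chain rule, which proves~\eqref{eq:Q2}.
\end{proof}

\subsection{Annealed convergence}

\begin{proof}[Proof of Theorem~\ref{th:annealed}]
Let $q\in[2,3]$ and $\varepsilon=d^{1-q}$. By (E) and~\eqref{eq:in1}, $H(P^{[N]}|P_{\rm av})\le CN\varepsilon$. This proves~\eqref{eq:Aav}.

For~\eqref{eq:A} we combine Lemma~\ref{lem:input} with the hierarchy of~\cite{La}. Write $H_t(v)=H_t(P^v|\mu^v)$ and $k=|v|$. By (E),
\begin{equation}\label{eq:Hv}
\frac d{dt}H_t(v)=\frac12\sum_{i\in v}\bE\big|\bE[B^i|\F^v_t]-\bar B_t(Z^i)\big|^2 .
\end{equation}
Jensen's inequality, \eqref{eq:in1} and~\eqref{eq:in3} give the preliminary bound
\[
H_t(v)\le Ck(\varepsilon+1/N)\le C(1+k\varepsilon).
\]
By~\eqref{eq:phi}, the vector in~\eqref{eq:Hv} equals, up to an error of size $M/N$,
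\[
\bE\big[\bE[B^i|\F_t]-A^i\,\big|\,\F^v_t\big]+\frac1N\sum_{j\in v,\ j\ne i}\phi_{ij}+\frac1N\sum_{j\notin v}\bE[\phi_{ij}|\F^v_t].
\]
The first term has mean square at most $C\varepsilon$, by~\eqref{eq:in1}. By (C) and the preliminary bound, the second has mean square at most
\[
\frac{Ck}{N^2}(1+k\varepsilon)\le C\Big(\frac k{N^2}+\varepsilon\Big).
\]
For the third, apply (P) to the conditional law of $Z^j$ given $\F^v_t$ and to $\mu^j$, both up to time $t$. The chain rule for entropy gives
\[
\bE\big|\bE[\phi_{ij}|\F^v_t]\big|^2\le2M^2\big(H_t(v+j)-H_t(v)\big).
\]
Put $\varphi(k)=k\varepsilon+k^2/N^2$. We have shown that, for a constant $C_1$ and all nonempty $v$,
\begin{equation}\label{eq:hier1}
\frac d{dt}H_t(v)\le C_1\varphi(k)+\frac{C_1k}N\sum_{j\notin v}\big(H_t(v+j)-H_t(v)\big),\qquad H_0(v)=0 .
\end{equation}
Since $0\le k(\varphi(k+1)-\varphi(k))\le3\varphi(k)$, the function $(e^{3C_1t}-1)\varphi(|v|)$ satisfies the reverse of inequality~\eqref{eq:hier1}. By (G), $H_T(v)\le e^{3C_1T}\varphi(k)$.
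\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Three scales of observation}

The statistics of Section~\ref{sec:appli} show where each threshold comes from. An observer who knows the wiring can predict a bias of order $d^{-1/2}$ in each neuron, and detects it with about $d$ neurons. If the wiring is unknown, this bias appears only as an excess variance of order $1/d$, whose detection takes about $d^2$ neurons. Dependence between cells is a separate effect. A group of $k$ neurons contains about $k^2d/N$ synapses, each carrying information of order $d^{-2}$, which gives the scale $\sqrt{Nd}$. The theorems show that, under their assumptions and on a fixed time interval, feedback, delays and spatial heterogeneity produce no effect of larger order.

\subsection{Perspectives}

The exponent $18$ in Theorem~\ref{th:indep} is a convenience of the proof, and we do not know the best one. We also do not know whether, for bounded $d$, the annealed law is within $O(k^2/N^2)$ of the product of its own marginals. Finally, our constants grow with $T$. The results therefore do not describe long times in the oscillatory regimes found in~\cite{QT}, where a random drift of the common phase is expected to correlate the neurons.

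\end{document}
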